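\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Pn}{\mathbb P_n}

\title{\textbf{Covariate Adjustment and Augmentation Never Improve Efficiency under Pure Left Truncation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under covariate-induced dependent left truncation, the marginal distribution of an event time can be estimated by weighting, by regression, or by the doubly robust estimator of Wang, Ying and Xu. Experience with missing data suggests that precision is gained by adjusting for predictors of the outcome and by augmenting the weighted estimator. We show that, without censoring, neither gain ever occurs. The efficiency bound increases with the information in the adjustment set, and a covariate that explains more than half of the variance of the transformed event time can destroy the root-$n$ rate. In a graphical model, possibly with hidden variables, we give a necessary and sufficient condition for one adjustment set to be at least as efficient as another. An optimal set exists if and only if there is exactly one minimal valid set. Weighting with likelihood-fitted weights is already efficient when the truncation model is correct, and augmentation adds orthogonal noise to it. This leads to a doubly robust estimator that is efficient at every law of the union model, without smoothing. With right censoring, the effect of a prognostic covariate is exactly a loss due to entries minus a gain due to exits.
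\end{abstract}

\section{Introduction}

A prevalent cohort contains only those subjects who are still free of the event when they would enter the study, so it over-represents long event times. If entry and event times are independent, the product-limit estimator removes this bias (Woodroofe, 1985). Often they are independent only given covariates. In a study of aging, for instance, education may affect both the age at enrollment and the age at cognitive decline. Such studies record many other risk factors as well, and the analyst has to decide which of them to use and how.

Vakulenko-Lagun et al.\ (2022) treated covariate-induced dependence by inverse probability weighting (IPW). Wang, Ying and Xu (2022), henceforth WYX, found the efficient influence curve and built from it an augmented estimator that is doubly robust. Later work covers covariate-dependent censoring and treatment effects (Morenz et al., 2024; Wang et al., 2024) and unmeasured sources of dependence (Wang et al., 2025). The efficiency results in this literature concern a fixed covariate vector, at laws where all nuisance functions are estimated consistently.

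For data that are missing at random, two further principles are well established. First, augmentation by a correct outcome model reduces the variance of an IPW estimator, as does fitting the weights in a larger model (Robins et al., 1994). This expected gain was one of the two motivations of WYX. Second, adjusting for variables that predict only the outcome reduces the efficiency bound. That principle underlies the graphical theory of optimal adjustment (Henckel et al., 2022; Rotnitzky and Smucler, 2020; Smucler et al., 2022; see also arXiv:2612.33308).

We ask whether an extra covariate or an augmentation term can ever increase precision under left truncation. Without censoring the answer is no. Our results are as follows.
\begin{enumerate}
\item Of two valid covariate vectors, the less informative one never has the larger efficiency bound (Theorem~\ref{thm:mono}).
\item In a directed acyclic graph, one $d$-separation statement decides whether one adjustment set is at least as efficient as another at every law. If it fails, the ratio of the bounds is unbounded (Theorem~\ref{thm:graph}). This determines when an optimal set exists.
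\item The loss from a prognostic covariate has a sharp bound under strict overlap. Without strict overlap it can change the rate of convergence (Proposition~\ref{prop:const} and Theorem~\ref{thm:rate}).
\item With likelihood-fitted working models, the doubly robust estimator is never more precise than the estimator that uses only a correct one of the two models (Theorem~\ref{thm:aug}). It is dominated by another doubly robust estimator, which attains the efficiency bound whichever model is correct (Theorem~\ref{thm:union}).
\end{enumerate}

The closest earlier result that we know of is due to M.-C.~Wang (1989). Without covariates, she showed that weighting with a parametric truncation distribution improves on the product-limit estimator. That estimated weights add variance is also familiar from capture--recapture (Huggins, 1989). In causal inference, an outcome predictor can sometimes raise the bound for the effect on the treated; see Okubo (2026) and the references there. Under left truncation the direction is the same for every covariate, every law and every estimand of the form considered by WYX.

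Section~\ref{sec:prelim} sets notation. Section~\ref{sec:cov} compares covariate vectors, Section~\ref{sec:est} compares estimators, and Section~\ref{sec:cens} adds right censoring. A discussion follows in Section~\ref{sec:disc}. All proofs are in the Supplementary Material at the end.

\section{Notation and Preliminaries}\label{sec:prelim}

Let $Q$ be the truncation time, $T$ the event time and $Z$ a vector of baseline covariates. We write $\pr^*$ and $E^*$ for the full data law, and $\pr$ and $E$ for the observed data law $P$, which is the full data law given $Q<T$. Let $\beta=\pr^*(Q<T)$. The estimand is $\theta=E^*\{\nu(T)\}$ for a bounded function $\nu$, and we put $\psi=\nu-\theta$. Let $F$ and $G$ be the full data distribution functions of $T$ and $Q$ given $Z$, and let $S=1-F$.

\begin{assumption}[Validity]\label{as:valid}
In the full data $Q\ind T\mid Z$, and $F(\cdot|Z)$ and $G(\cdot|Z)$ are absolutely continuous.
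\end{assumption}

\begin{assumption}[Overlap]\label{as:overlap}
For some $0<\tau_1<\tau_2<\infty$ and $\delta_1,\delta_2>0$, almost surely in the full data, $T\ge\tau_1$, $Q\le\tau_2$, $S(\tau_2|Z)\ge\delta_1$ and $G(\tau_1|Z)\ge\delta_2$.
\end{assumption}

WYX require independence only on the region $Q<T$. We use the stronger form of Vakulenko-Lagun et al.\ (2022), because we compare several covariate vectors under one full data law.

We call $[\tau_1,\tau_2]$ the window. Integrals over time without limits are taken over it, and we often omit the argument $Z$. Put $\bar Q=\max(Q,\tau_1)$, $\bar T=\min(T,\tau_2)$, $\Lambda=-\log S$ and $\Gamma=\log G$. For bounded $h(t,z)$ define
\[
I_Q(h;G)=\one(Q>\tau_1)h(Q)-\int_{\bar Q}^{\bar T}h\,d\Gamma,\qquad
I_T(h;F)=\one(T\le\tau_2)h(T)-\int_{\bar Q}^{\bar T}h\,d\Lambda .
\]
At the true $G$ and $F$ we write $I_Q(h)$ and $I_T(h)$. These are the usual martingale integrals, in reverse and in forward time. They satisfy $E\{I_Q(h)|T,Z\}=0$ and $E\{I_T(h)|Q,Z\}=0$, and
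\begin{equation}\label{eq:iso}
E\{I_Q(h)^2\}=\beta^{-1}E^*\int h^2S\,dG,\qquad E\{I_T(h)^2\}=\beta^{-1}E^*\int h^2G\,dF .
\end{equation}
Let $r_F(t)=\int_0^t\psi\,dF/S(t)$ and $\mu_F=\int_0^\infty\psi\,dF$. The estimating function of WYX is
\begin{equation}\label{eq:U}
U(F,G)=\frac{\psi(T)}{G(T)}+I_Q(r_F/G;G).
\end{equation}
Their Lemma 3 and Proposition 1 state that, under Assumptions~\ref{as:valid} and \ref{as:overlap}, the efficient influence curve of $\theta$ is $\varphi_Z=\beta U(F,G)$ at the true $F$ and $G$. By \eqref{eq:iso} the efficiency bound is
\begin{equation}\label{eq:V}
V(Z)=E(\varphi_Z^2)=V_0(Z)+\beta E^*\int r_F^2\,S\,\frac{dG}{G^2},\qquad
V_0(Z)=\beta E^*\left\{\frac{\psi(T)^2}{G(T)}\right\}.
\end{equation}
It is the asymptotic variance of their cross-fitted estimator under their rate conditions, and $V_0(Z)$ is that of IPW with known weights. We write $V(\emptyset)$ when no covariate is used.

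Call a function of the form $a(T,Z)+b(Q,Z)$, with $a$ and $b$ bounded, \emph{$Z$-additive}. The identities \eqref{eq:margins} below appear in the proof of double robustness in WYX. We will use them mainly through \eqref{eq:key}.

\begin{lemma}\label{lem:key}
For any bounded $\psi$, and any $F$ and $G$ that are continuous in time and obey Assumption~\ref{as:overlap}, the function $U=U(F,G)$ is $Z$-additive, and for $t\ge\tau_1$ and $q\le\tau_2$,
\begin{equation}\label{eq:margins}
\int_0^tU(v,t,z)\,dG(v|z)=\psi(t),\qquad \int_q^\infty U(q,v,z)\,dF(v|z)=\mu_F(z).
\end{equation}
Hence, under Assumptions~\ref{as:valid} and \ref{as:overlap}, $E\{U(F,G)\}=E^*\{\psi(T)\}/\beta$ if $F$ or $G$ is true, and
\begin{equation}\label{eq:key}
E(\varphi_Z\,s)=E^*\{\psi(T)\,s\}\quad\text{for every $Z$-additive }s .
\end{equation}
\end{lemma}

\section{Efficiency bound and choice of covariates}\label{sec:cov}

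\subsection{Monotonicity of the bound}

For covariate vectors $A$ and $B$, write $A\preceq B$ if there is a variable $A'$, possibly on an extended probability space, such that in the full data $A'\ind(Q,T)\mid B$ and $(Q,T,A')$ has the law of $(Q,T,A)$. This is the order of Blackwell (1953). It holds in particular if $A$ is a function of $B$, and then we take $A'=A$.

\begin{theorem}[Monotonicity]\label{thm:mono}
Let $A\preceq B$, let both satisfy Assumption~\ref{as:valid}, and let $B$ satisfy Assumption~\ref{as:overlap}. Then $A$ satisfies Assumption~\ref{as:overlap}, and
\begin{equation}\label{eq:pyth}
V(B)=V(A)+E\{(\varphi_B-\varphi_{A'})^2\}.
\end{equation}
If $A$ is a function of $B$, the following also hold.

(i) In the model where $B$ is observed and both $A$ and $B$ are assumed valid, the efficiency bound is $V(A)$.

(ii) Let $\nu(t)=\one(t>t_0)$ with $\tau_1<t_0\le\tau_2$, and let $Q$ and $T$ have positive densities on $(\tau_1,t_0)$ given $B$. Then $V(B)>V(A)$ unless $F(\cdot|B)=F(\cdot|A)$ and $G(\cdot|B)=G(\cdot|A)$ on $[\tau_1,t_0]$ almost surely.
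\end{theorem}

Part (i) says that no regular estimator can make use of the extra covariates. For a purely prognostic $W$, meaning that $Q\ind(T,W)\mid Z$, equations \eqref{eq:iso}, \eqref{eq:U} and \eqref{eq:pyth} give
\[
V(Z,W)-V(Z)=\beta E^*\int\{r_F(t,Z,W)-r_F(t,Z)\}^2\,S(t|Z,W)\,\frac{dG(t|Z)}{G(t|Z)^2}.
\]
With missing outcomes, $W$ helps because it is recorded for the incomplete cases. Under truncation nothing is recorded for the subjects who are lost. Their number must be inferred within each stratum, and $W$ creates strata with few survivors from which to infer it.

For example, let $Q$ be uniform on $(0,1)\cup(2,3)$ and independent of $(T,W)$. Let $T$ lie in $(3,4)$ with probability $0.1$ or $0.9$ according to a fair binary $W$, and in $(1,2)$ otherwise. For $\theta=\pr^*(T>3)$, formula \eqref{eq:V} gives $V(W)/V(\emptyset)=25/9$.

\begin{remark}\label{rem:general}
By \eqref{eq:key}, $V(Z)$ is the supremum of $2E^*(\psi s)-\var(s)$ over $Z$-additive $s$, the variance being taken under $P$. This is the supremum of the Cram\'er--Rao bounds of the submodels that tilt the full data law by $e^{\epsilon s}$. In that form it is defined without overlap, and for any known selection probability that depends on $(Q,T)$ only. It is always monotone. Indeed, replacing an $A'$-additive $s$ by $E^*(s|Q,T,B)$ gives a $B$-additive function with the same $E^*(\psi s)$ and no larger variance.
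\end{remark}

\subsection{A complete graphical criterion}

Consider a directed acyclic graph on $\{Q,T\}\cup\mathcal W$, where $\mathcal W$ is a finite set of baseline variables, so that $Q$ and $T$ have no children. Only a subset $\mathcal O\subseteq\mathcal W$ is measured. A set $A\subseteq\mathcal O$ is \emph{valid} if it $d$-separates $Q$ from $T$, and \emph{minimal} if in addition no proper subset is valid. Let $\mathcal P$ consist of all full data laws that are Markov with respect to the graph and under which $\mathcal W$ satisfies Assumptions~\ref{as:valid} and \ref{as:overlap}, with constants that may depend on the law. The ranges of the baseline variables are not restricted. Write $\an(\cdot)$ for the set of ancestors, each vertex being its own ancestor.

\begin{theorem}[Comparison of adjustment sets]\label{thm:graph}
Fix a bounded $\nu$ that is not almost everywhere constant. For valid sets $A$ and $B$ the following are equivalent.

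(a) $V(A)\le V(B)$ at every law in $\mathcal P$.

(b) For some $c<\infty$, $V(A)\le cV(B)$ at every law in $\mathcal P$.

(c) The set $B_A=B\cap\an(A\cup\{Q,T\})$ $d$-separates $A\setminus B$ from $\{Q,T\}$.
\end{theorem}

For necessity we construct a law under which $A$ reveals a bit that drives $Q$ or $T$, while $B$ is independent of that bit. The construction uses parities along an open path, in the manner of a one-time pad.

Call a valid $A$ \emph{optimal} if (a) holds for every valid $B$.

\begin{corollary}\label{cor:opt}
For $\nu$ as in Theorem~\ref{thm:graph}, an optimal set exists if and only if there is exactly one minimal valid set. That set is then optimal.
\end{corollary}

Thus the graph $Q\leftarrow W_1\to W_2\to T$ has no optimal set even when both covariates are measured. For the average effect of a point treatment, an optimal set always exists when there are no hidden variables (Rotnitzky and Smucler, 2020), and in the analogous graph it is $\{W_2\}$.

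\subsection{Size of the loss}

\begin{proposition}\label{prop:const}
Let $\kappa=1+(1-\delta_1)(1-\delta_2)/\delta_1$. Under Assumptions~\ref{as:valid} and \ref{as:overlap}, $V_0(Z)\le V(Z)\le\kappa V_0(Z)$. If the assumptions hold for $(Z,W)$ and $W$ is purely prognostic, then $V(Z,W)\le\kappa V(Z)$. For all $\delta_1,\delta_2\in(0,1)$, both upper bounds are attained by some law and some $\nu$.
\end{proposition}

A prognostic covariate can also destroy overlap. Let $Z$ and $\varepsilon$ be standard normal and let $Q$ be uniform on $(0,3)$, all independent. For $0<\rho<1$ let
\begin{equation}\label{eq:aft}
\log(T-1)=\rho Z+(1-\rho^2)^{1/2}\varepsilon,\qquad\theta=\pr^*(T>3).
\end{equation}
The law of $(Q,T)$ does not depend on $\rho$. It satisfies both assumptions with no covariate, and the product-limit estimator is root-$n$ consistent.

\begin{theorem}[Loss of the root-$n$ rate]\label{thm:rate}
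Under \eqref{eq:aft}, $E(\varphi_Z^2)$ is finite if $\rho^2<1/2$ and infinite if $\rho^2>1/2$. In the second case the following hold.

(i) Let $\tilde\theta$ be the doubly robust estimator computed with the true $F$ and $G$. Almost surely, $n^\gamma(\tilde\theta-\theta)$ tends to zero if $\gamma<1-\rho^2$ and is unbounded if $\gamma>1-\rho^2$.

(ii) There are $c>0$ and laws $P_n'$ that satisfy Assumption~\ref{as:valid}, have the same $F$ as \eqref{eq:aft} and have $G(1|Z)\ge1/4$, such that for every estimator $\hat\theta$,
\[
\liminf_{n\to\infty}\ \max_{P'\in\{P,P'_n\}}\pr_{P'}\left\{|\hat\theta-\theta(P')|\ge c\,n^{-(1-\rho^2)}(\log n)^{-1/2}\right\}\ge\frac12 .
\]
\end{theorem}

By (ii), the slower rate cannot be avoided by a method that is uniformly protected against dependence of $Q$ on $Z$, even if $F$ is known.

\section{Estimation}\label{sec:est}

\subsection{Estimating equations and working models}

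We now fix $Z$, with compact support $\mathcal Z\subset\mathbb R^d$, and mark true values by a subscript $0$. Let $\nu$ have bounded variation and be constant on $(\tau_2,\infty)$, as for survival probabilities and restricted means up to $\tau_2$. Only the values of $F$ and $G$ on $K=[\tau_1,\tau_2]\times\mathcal Z$ then matter. Let $\mathcal F$ and $\mathcal G$ be working models for these values, with fits $\hat F$ and $\hat G$. Write $\Pn$ for the sample mean, and $P\xi$ for the mean of $\xi$ with the fits held fixed. The estimators $\hat\theta_{ipw}$, $\hat\theta_{reg}$ and $\hat\theta_{dr}$ are the solutions in $\theta$ of
\[
\Pn\{\psi(T)/\hat G(T)\}=0,\qquad \Pn\{\mu_{\hat F}/\hat S(Q)\}=0,\qquad \Pn U(\hat F,\hat G)=0 .
\]
In WYX they are labelled IPW.Q, Reg.T2 and dr.

Let $\mathcal M_G$ be the model given by Assumptions~\ref{as:valid} and \ref{as:overlap}, for some $\delta_1,\delta_2>0$, together with $G_0\in\mathcal G$. Let $\mathcal S_G$ be the closed linear span of its scores for the law of $\bar Q$ given $(T,Z)$, and let $\Pi_G$ be the orthogonal projection on $\mathcal S_G$. Define $\mathcal M_F$, $\mathcal S_F$ and $\Pi_F$ in the same way, from $F_0\in\mathcal F$ and the law of $\bar T$ given $(Q,Z)$. Let $\mathcal B$ be the set of bounded measurable functions on $K$ whose variation in $t$ is bounded uniformly in $z$.

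\begin{assumption}[Likelihood fits]\label{as:fit}
(i) The fits $\hat\Lambda$ and $\hat\Gamma$ are continuous on $K$. For some $F^\star\in\mathcal F$ and $G^\star\in\mathcal G$, the sequences $n^{1/2}(\hat\Lambda-\Lambda^\star)$ and $n^{1/2}(\hat\Gamma-\Gamma^\star)$ are asymptotically tight in $C(K)$.

(ii) If $G_0\in\mathcal G$, then $G^\star=G_0$, and for every $h\in\mathcal B$,
\begin{equation}\label{eq:fit}
P\int_{\bar Q}^{\bar T}h\,d(\hat\Gamma-\Gamma_0)=\Pn\Pi_GI_Q(h)+o_p(n^{-1/2}).
\end{equation}
If $F_0\in\mathcal F$, the same holds with $(F,\Lambda,\Pi_F,I_T)$ in place of $(G,\Gamma,\Pi_G,I_Q)$.
\end{assumption}

Part (ii) says that a correct model is fitted efficiently. Under the usual regularity conditions, the assumption holds for conditional maximum likelihood in parametric models, and for the Cox models in forward and reverse time that WYX use; see Section~\ref{sec:verify}.

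\subsection{The cost of augmentation}

Let $k_{F,G}=(\psi+r_F)/G-\mu_F/S$, and define
\[
\varphi_G=\beta\left\{\frac{\psi(T)}{G_0(T)}+\Pi_GI_Q(r_{F_0}/G_0)\right\},\qquad
\varphi_F=\beta\left\{\frac{\mu_{F_0}}{S_0(Q)}+\Pi_FI_T(k_{F_0,G_0})\right\}.
\]

\begin{theorem}[Augmentation adds variance]\label{thm:aug}
Let Assumptions~\ref{as:valid}--\ref{as:fit} hold.

(i) If $G_0\in\mathcal G$, then $\hat\theta_{ipw}$ is asymptotically linear with influence function $\varphi_G$, which is the efficient influence curve in $\mathcal M_G$. Whether or not $\mathcal F$ is correct, $\hat\theta_{dr}$ is asymptotically linear with influence function
\[
\varphi_G+\beta(1-\Pi_G)I_Q(r_{F^\star}/G_0).
\]

(ii) If $F_0\in\mathcal F$, then $\hat\theta_{reg}$ is asymptotically linear with influence function $\varphi_F$, which is the efficient influence curve in $\mathcal M_F$. Whether or not $\mathcal G$ is correct, $\hat\theta_{dr}$ is asymptotically linear with influence function
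\[
\varphi_F+\beta(1-\Pi_F)I_T(k_{F_0,G^\star}).
\]
In each display the two terms are orthogonal.
\end{theorem}

Part (ii) has a familiar analogue for missing data, whereas part (i) reverses the usual ordering. The variance of $\hat\theta_{ipw}$ is $V_0(Z)+\beta^2E[\{\Pi_GI_Q(r_{F_0}/G_0)\}^2]$. It increases from $V_0(Z)$ to $V(Z)$ as the truncation model is enlarged.

The simulations in Table 2 of WYX agree with the theorem. In their Scenarios 1--5, where at least one model is correct, the standard deviations of $\hat\theta_{dr}$ are $0.021$, $0.020$, $0.023$, $0.021$ and $0.011$. Those of the better correctly specified estimator among $\hat\theta_{ipw}$ and $\hat\theta_{reg}$ are $0.019$, $0.019$, $0.023$, $0.021$ and $0.009$.

\begin{remark}
Consider Cox models with positive baseline hazards on the window. By \eqref{eq:iso}, the added term vanishes exactly when its integrand has the form $b(t)+c'z$. Since $r_{F^\star}(\tau_1)=0$, the loss in (i) is strictly positive unless $r_{F^\star}/G_0$ is free of $z$.

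The estimator Reg.T1 of WYX is $\hat\theta_{dr}$ with $\hat G\equiv1$. For $\nu(t)=\one(t>t_0)$ its integrand in (ii) is $-S_0(t_0|z)/S_0(t|z)$ on $[\tau_1,t_0]$. This is free of $z$ at $t_0$, so it can have the form $b(t)+c'z$ only if $S_0(t_0|Z)$ is constant. Otherwise Reg.T1 is strictly less efficient than Reg.T2, contrary to the remark that follows Theorem 2 of WYX.
\end{remark}

\subsection{Efficient estimation in the union model}

Theorem~\ref{thm:aug} suggests dropping a working model that visibly fails. We check the models by the cumulative residuals of Lin et al.\ (1993). For earlier uses of model checks in doubly robust estimation, see Robins et al.\ (2020).

Let $m\to\infty$ with $m/n\to0$, and put $e_{t,z}(t',z')=\one(t'\le t,z'\le z)$. Fit both models to the first $m$ observations and compute
\[
D_F=\sup_{t,z}|\mathbb P_mI_T(e_{t,z};\hat F)|,\qquad D_G=\sup_{t,z}|\mathbb P_mI_Q(e_{t,z};\hat G)|.
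\]
Reject a model if its statistic exceeds $m^{-1/4}$. From the other $n-m$ observations, compute $\hat\theta_{ipw}$ if only $\mathcal F$ is rejected, $\hat\theta_{reg}$ if only $\mathcal G$ is rejected, and $\hat\theta_{dr}$ otherwise. Call the result $\hat\theta_{sel}$. Given confidence intervals $C_{ipw}$, $C_{reg}$ and $C_{dr}$ based on these $n-m$ observations, let $C_{sel}$ be the selected one.

An estimator is regular in the union model $\mathcal M_F\cup\mathcal M_G$ if it is regular along every regular submodel that lies in $\mathcal M_F$ or lies in $\mathcal M_G$.

\begin{theorem}[Global efficiency]\label{thm:union}
Let $P\in\mathcal M_F\cup\mathcal M_G$ satisfy Assumption~\ref{as:fit}.

(i) The smallest asymptotic variance at $P$ of a regular asymptotically linear estimator in the union model is $E(\varphi_G^2)$ if only $\mathcal G$ is correct, $E(\varphi_F^2)$ if only $\mathcal F$ is correct, and $V(Z)$ if both are. The estimator $\hat\theta_{sel}$ is regular and asymptotically linear, and attains this bound in all three cases.

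(ii) For every $n$, if $P\in\mathcal M_G$ then
\[
\pr(\theta\notin C_{sel})\le\max\{\pr(\theta\notin C_{ipw}),\,\pr(\theta\notin C_{dr})\}+\pr(D_G>m^{-1/4}).
\]
If $P\in\mathcal M_F$, the same holds with $C_{reg}$ and $D_F$ in place of $C_{ipw}$ and $D_G$.
\end{theorem}

Thus $\hat\theta_{sel}$ is asymptotically never worse than $\hat\theta_{dr}$ in the union model. It is strictly better when one model is wrong and the added term in Theorem~\ref{thm:aug} is not zero. The bound in (ii) involves the probability of rejecting a correct model, and does not involve the power of either test. A misspecification that is too small to be detected therefore causes no loss of coverage.

\section{Efficiency under right censoring}\label{sec:cens}

Censored subjects do have recorded covariates, so censoring restores some benefit of adjustment. Let $C>\bar Q$ be a censoring time with $(Q,C)\ind T\mid Z$ in the full data. Suppose that $\pi(t|Z)=\pr^*(Q\le t<C|Z)$ is bounded away from zero on the window. Take $\theta=\pr^*(T>\tau_2)$, so that $\mu=\mu_F=S(\tau_2|Z)-\theta$. Theorem 1 of Morenz et al.\ (2024), with no treatment and in our notation, gives the efficient influence function
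\begin{equation}\label{eq:cens}
\beta\left\{\frac{\mu}{S(Q)}-\int\frac{\theta+\mu G}{S\pi}\,dM\right\},\qquad
dM(t)=d\one(T\le t,T\le C)-\one(Q<t\le T\wedge C)\,d\Lambda(t).
\end{equation}
Denote its variance by $V^c(Z)$. In particular, $V^c(\emptyset)$ is the asymptotic variance of the product-limit estimator.

\begin{proposition}\label{prop:cens}
Let Assumptions~\ref{as:valid} and \ref{as:overlap} hold, let $(Q,C)\ind(T,Z)$, and let $C$ have a continuous full data distribution function $L$. Then
\[
V^c(Z)-V^c(\emptyset)=\beta\int\frac{\Delta\{t,L(t)\}}{\pi(t)^2}\,dG(t)-\beta\int\frac{\Delta\{t,G(t)\}}{\pi(t)^2}\,dL(t),
\]
where $\Delta(t,c)=E^*\{(\theta+c\mu)^2/S(t|Z)\}-\theta^2/E^*\{S(t|Z)\}\ge0$.
\end{proposition}

Entries within the window contribute a loss, and exits contribute a gain. With no late entry we recover the classical gain from a prognostic covariate. With no censoring we recover the loss in Theorem~\ref{thm:mono}.

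\section{Discussion}\label{sec:disc}

When truncation is the only source of incompleteness, covariates and augmentation serve to remove bias, and they never reduce the asymptotic variance. Omitting a covariate that induces dependence, or trusting a wrong model, still causes bias. But a covariate should not be included merely because it predicts the event time. Where a larger set is known to be valid, the orthogonality in \eqref{eq:pyth} is what is needed for a test of the smaller set in the manner of Hausman (1978).

Theorem~\ref{thm:aug} concerns efficiently fitted working models, and Theorem~\ref{thm:union} presumes that one of them is correct. With censoring, the sign in Proposition~\ref{prop:cens} depends on the law. We have not determined the best way to use different covariates for the truncation and censoring adjustments.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

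Andersen, P.~K. and Gill, R.~D. (1982). Cox's regression model for counting processes: a large sample study. \emph{Ann. Statist.} 10, 1100--1120.

arXiv:2612.33308 (2026). Uniformly optimal nonparametric adjustment: a complete graphical characterization.

Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Ann. Math. Statist.} 24, 265--272.

Gill, R.~D. (1989). Non- and semi-parametric maximum likelihood estimators and the von Mises method (Part 1). \emph{Scand. J. Statist.} 16, 97--128.

Hausman, J.~A. (1978). Specification tests in econometrics. \emph{Econometrica} 46, 1251--1271.

Henckel, L., Perkovi\'c, E. and Maathuis, M.~H. (2022). Graphical criteria for efficient total effect estimation via adjustment in causal linear models. \emph{J. R. Statist. Soc. B} 84, 579--599.

Huggins, R.~M. (1989). On the statistical analysis of capture experiments. \emph{Biometrika} 76, 133--140.

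Lauritzen, S.~L., Dawid, A.~P., Larsen, B.~N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. \emph{Networks} 20, 491--505.

Lin, D.~Y. and Wei, L.~J. (1989). The robust inference for the Cox proportional hazards model. \emph{J. Am. Statist. Assoc.} 84, 1074--1078.

Lin, D.~Y., Wei, L.~J. and Ying, Z. (1993). Checking the Cox model with cumulative sums of martingale-based residuals. \emph{Biometrika} 80, 557--572.

Morenz, E.~R., Wolock, C.~J. and Carone, M. (2024). Debiased machine learning for counterfactual survival functionals based on left-truncated right-censored data. arXiv:2411.09017.

Okubo, S. (2026). Optimal covariate adjustment beyond the average treatment effect: treated-population and overlap-weighted estimands. arXiv:2609.11222.

Robins, J.~M., Rotnitzky, A. and Zhao, L.~P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Am. Statist. Assoc.} 89, 846--866.

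Robins, J., Sued, M., Lei-Gomez, Q. and Rotnitzky, A. (2020). Double-robust and efficient methods for estimating the causal effects of a binary treatment. arXiv:2008.00507.

Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. \emph{J. Mach. Learn. Res.} 21. arXiv:1912.00306.

Smucler, E., Sapienza, F. and Rotnitzky, A. (2022). Efficient adjustment sets in causal graphical models with hidden variables. \emph{Biometrika} 109, 49--65.

Tian, J., Paz, A. and Pearl, J. (1998). Finding minimal $d$-separators. Technical Report R-254, UCLA.

Vakulenko-Lagun, B., Qian, J., Chiou, S.~H., Wang, N. and Betensky, R.~A. (2022). Nonparametric estimation of the survival distribution under covariate-induced dependent truncation. \emph{Biometrics} 78, 1390--1401.

van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

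Wang, M.-C. (1989). A semiparametric model for randomly truncated data. \emph{J. Am. Statist. Assoc.} 84, 742--748.

Wang, Y., Ying, A. and Xu, R. (2022). Doubly robust estimation under covariate-induced dependent left truncation. arXiv:2208.06836.

Wang, Y., Ying, A. and Xu, R. (2024). A liberating framework from truncation and censoring, with application to learning treatment effects. arXiv:2411.18879.

Wang, Y., Ying, A. and Xu, R. (2025). Proximal survival analysis for dependent left truncation. arXiv:2512.21283.

Woodroofe, M. (1985). Estimating a distribution function with truncated data. \emph{Ann. Statist.} 13, 163--177.
\par}

\appendix
\section*{Supplementary Material}

\section{Monotonicity}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $r=r_F$ and $w=1/G$. Since $r(\tau_1)=0$ and $G(T)=G(\bar T)$,
\begin{equation}\label{eq:add}
U=\psi(T)w(\bar T)+(rw)(\bar Q)+\int_{\tau_1}^{\bar T}r\,dw-\int_{\tau_1}^{\bar Q}r\,dw ,
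\end{equation}
which is $Z$-additive. By Fubini's theorem, the integral of $I_Q(h;G)$ against $dG(q)$ over $q<t$ is $\int_{\tau_1}^{\bar t}h\,dG-\int_{\tau_1}^{\bar t}hG\,d\Gamma=0$. This proves the first identity in \eqref{eq:margins}. For the second, write
\[
U(q,t)=\{\psi(t)+r(\bar q)\}w(\bar q)+\int_{\bar q}^{\bar t}\{\psi(t)+r(v)\}\,dw(v),
\]
and note that $\int_v^\infty\{\psi(t)+r(v)\}\,dF(t)=\mu_F$ for every $v$ in the window. Integrating over $t>q$ therefore gives $\mu_F\{w(\bar q)+w(\tau_2)-w(\bar q)\}=\mu_F$.

The observed law is $\beta^{-1}\one(q<t)\,dG(q|z)\,dF(t|z)\,\pr^*(dz)$, so either identity gives the formula for $E(U)$. At the true $F$ and $G$, the first gives $E\{\varphi_Za(T,Z)\}=E^*(\psi a)$. The second gives $E\{\varphi_Zb(Q,Z)\}=E^*(\mu_Fb)$, which equals $E^*(\psi b)$ by Assumption~\ref{as:valid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
We have $\pr^*(T>\tau_2|A')=E^*\{S(\tau_2|B)|A'\}\ge\delta_1$, and likewise for $Q$. So $A'$ and $A$ satisfy Assumption~\ref{as:overlap}, and $V(A')=V(A)$.

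The law of $(Q,T)$ given $(B,A')$ is its law given $B$. Hence $(B,A')$ satisfies both assumptions, and $\varphi_{(B,A')}=\varphi_B$. Let $s$ be $\varphi_{A'}$, extended to all $(q,t)$ by \eqref{eq:add}. It is both $A'$-additive and $(B,A')$-additive. Two applications of \eqref{eq:key} give
\[
E(\varphi_B\varphi_{A'})=E^*(\psi s)=E(\varphi_{A'}^2),
\]
which is equivalent to \eqref{eq:pyth}.

(i) Tilt the full data law by $e^{\epsilon s}$, with $A'=A$. The tilt is a bounded function of $(T,A)$ times a bounded function of $(Q,A)$. It therefore preserves conditional independence given $A$ and given $B$. Its observed data score is $\varphi_A$. So $\varphi_A$, which is an influence curve because $A$ is valid throughout the model, lies in the tangent space and is efficient.

(ii) On $[\tau_1,t_0]$ we have $r_F=-\theta F/S$, with $\theta>0$. For either covariate vector and $\tau_1\le q\le t\le t_0$, this gives
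\[
U(q,t)=-\theta\left\{\frac1{(SG)(q)}-\int_q^t\frac{d\Gamma}{SG}\right\}.
\]
Suppose that $V(A)=V(B)$. By \eqref{eq:pyth}, positivity and continuity, the two versions of $U$ agree on this whole triangle for almost every $B$. Taking $q=t$ shows that they have the same $SG$. Varying $t$ then shows that they have the same $d\Gamma$. Since $S(\tau_1)=1$, they have the same $G(\tau_1)$. Hence they have the same $G$ and the same $S$ on $[\tau_1,t_0]$.
\end{proof}

\section{The graphical criterion}

Put $\Theta=\{Q,T\}$. We use the criterion of Lauritzen et al.\ (1990): for disjoint sets, $X_3$ $d$-separates $X_1$ from $X_2$ if and only if it separates them in the moral graph of $\an(X_1\cup X_2\cup X_3)$. The moral graph joins any two parents of a common child and then drops all directions.

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Suppose that (c) holds. Since $A\cap B\subseteq B_A$, we have $A\ind(Q,T)\mid B_A$ at every law in $\mathcal P$. Draw $A'$ from the law of $A$ given $B_A$, using independent randomness. This shows that $A\preceq B$, and Theorem~\ref{thm:mono} gives (a). Clearly (a) implies (b). We now suppose that (c) fails, and show that (b) fails.

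\emph{Step 1: a path.} Take a shortest path from $\Theta$ to $A\setminus B$ that is open given $B_A$. Let its ends be $Y\in\Theta$ and $a\in A\setminus B$, and let $Y'$ be the other element of $\Theta$. The vertex $Y'$ is not on the path, since it has no children and would be a closed collider. Let $c_1,\dots,c_N$, with $N\ge0$, be the colliders in order from $Y$.

Each collider is an ancestor of $B_A$, and so lies in $\an(A\cup\Theta)$. Each interior non-collider is an ancestor of an end or of a collider, so it lies in $\an(A\cup\Theta)$ too. It is not in $B_A$, and therefore it is not in $B$. It is not in $A$ either, because the path could otherwise be stopped there.

We claim that every collider lies in $\an(A\cup\{Y\})$. If not, let $c_j$ be the first that does not. Then there is a directed path from $c_j$ to $Y'$ that avoids $A$. In the moral graph of $\an(A\cup\Theta)$, follow our path from $Y$ to $c_j$, bypassing each earlier collider by the edge between its two parents on the path, and then go on to $Y'$. This joins $Y$ to $Y'$ and avoids $A$, which contradicts the validity of $A$.

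\emph{Step 2: the covariates.} The vertices $Y,c_1,\dots,c_N,a$ cut the path into stretches numbered $0,\dots,N$. Each stretch has one source, from which its arrows point away. The source is neither $Y$ nor a collider. Generate independent fair bits $\xi_0,\dots,\xi_N$ at these sources. Copy $\xi_i$ along the arrows to every vertex of stretch $i$ other than $Y$ and the colliders. In particular, $a$ stores $\xi_N$.

Let $c_i$ store $\eta_i=\xi_{i-1}\oplus\xi_i$, the sum modulo two, which it obtains from its parents. Choose a directed path from $c_i$ to $A\cup\{Y\}$, possibly of length zero, and copy $\eta_i$ to every baseline variable on it. Let $\mathcal R$ be the set of $i$ whose path ends at $Y$. The value of each baseline variable is the list of the bits that it stores, which may be empty. Each list is a function of the parents' lists and of independent noise. Define
\[
\zeta=\xi_0\oplus\bigoplus_{i\in\mathcal R}\eta_i=\xi_N\oplus\bigoplus_{i\notin\mathcal R}\eta_i .
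\]
By the first expression, $\zeta$ is a function of the parents of $Y$. By the second, it is a function of $A$. By Step 1, $B$ is a function of $(\eta_1,\dots,\eta_N)$. As $\xi_0,\eta_1,\dots,\eta_N$ are independent fair bits, $\zeta$ is a fair bit independent of $B$.

\emph{Step 3: the times.} By the Lebesgue differentiation theorem there are disjoint compact intervals $J_1<J_2<J_3<J_4$ in $(0,\infty)$, of positive length, such that $\nu$ has different averages on $J_2$ and $J_4$. Given the covariates, let $Q$ and $T$ be independent. Let $Q$ be uniform on $J_1$ with probability $g$ and uniform on $J_3$ otherwise. Let $T$ be uniform on $J_4$ with probability $p$ and uniform on $J_2$ otherwise.

If $Y=T$, take $g=1/2$, and let $p$ be $\epsilon$ or $1-\epsilon$ according to $\zeta$. If $Y=Q$, exchange the roles of $p$ and $g$. For $0<\epsilon<1$ this law belongs to $\mathcal P$.

The law of $(Q,T)$ does not depend on $\epsilon$, and $(Q,T)\ind B$. So $V(B)=V(\emptyset)$ is finite and free of $\epsilon$. The average $\bar\psi$ of $\psi$ on $J_2$ is nonzero and free of $\epsilon$. The part of the integral in \eqref{eq:V} over $J_3$ gives
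\[
V(A)=V(\zeta)\ge\beta\bar\psi^2E^*\left\{\frac{(1-p)^2}{p}\cdot\frac{1-g}{g}\right\},
\]
which tends to infinity as $\epsilon\to0$. Hence (b) fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Every valid set contains a minimal one. So a unique minimal set is contained in all valid sets, and it is optimal by Theorem~\ref{thm:mono}.

Conversely, let $A$ be optimal. By Theorem~\ref{thm:mono} we may take $A$ minimal. Let $B$ be any minimal set, and let $H$ be the moral graph of $\an(\Theta)$. The moral graph criterion shows that the intersection of a valid set with $\an(\Theta)$ is valid (Tian et al., 1998). Hence $A,B\subseteq\an(\Theta)$, and both are minimal separators of $Q$ and $T$ in $H$. By Theorem~\ref{thm:graph}(c), $B$ separates $A\setminus B$ from $\Theta$ in $H$.

Fix $b\in B$. By minimality, some simple path from $Q$ to $T$ in $H$ meets $B$ only at $b$. Every other vertex of this path is joined to $\Theta$ by a path that avoids $B$, so it is not in $A$. Since $A$ meets the path, $b\in A$. Thus $B\subseteq A$, and minimality gives $B=A$.
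\end{proof}

\section{Size of the loss}

\begin{proof}[Proof of Proposition~\ref{prop:const}]
By the Cauchy--Schwarz inequality, $(r_F^2S)(v)\le\{F(v)/S(v)\}\int_0^v\psi^2dF$. On the window, $F/S\le(1-\delta_1)/\delta_1$. Fubini's theorem gives
\[
\int r_F^2S\,\frac{dG}{G^2}\le\frac{1-\delta_1}{\delta_1}\int\psi^2\,\frac{1-G}{G}\,dF\le(\kappa-1)\int\frac{\psi^2}{G}\,dF .
\]
This proves the first claim. The second follows because $V_0(Z,W)=V_0(Z)\le V(Z)$.

For equality, let $Z$ be empty and let $W$ be a fair bit. Let $T$ be uniform on $(4,5)$ with probability $\delta_1$, and uniform on $(1+W,2+W)$ otherwise. Independently, let $Q$ be uniform on $(0,1)$ with probability $\delta_2$, and uniform on $(3,4)$ otherwise. Take $\nu=\one_{(1,2)}-\one_{(2,3)}$. Then $\theta=0$, and \eqref{eq:V} gives $V(\emptyset)=V_0(W)=\beta(1-\delta_1)/\delta_2$ and $V(W)=\kappa V(\emptyset)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
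Put $\sigma^2=1-\rho^2$. The window is $[1,3]$, and on it $r_F=-\theta F/S$ and $G\ge1/3$. Hence $|U|\le C/S(\bar T|Z)$ for a constant $C$. On the event $\{Q<1,T>3\}$,
\[
U=1-\theta+\theta\int_1^3\frac FS\,\frac{dG}{G^2}\ \ge\ \frac{\min(1-\theta,\theta/2)}{S(2|Z)} .
\]
For $p>1$ we also have $E^*\{S(\bar T|Z)^{-p}|Z\}\le\{p/(p-1)\}S(3|Z)^{1-p}$. So there are positive constants with
\[
c_pE^*\{S(3|Z)S(2|Z)^{-p}\}\le E|U|^p\le C_pE^*\{S(3|Z)^{1-p}\}.
\]
For $v=2,3$, the function $S(v|z)$ increases in $z$, and $\log S(v|z)\sim-\rho^2z^2/(2\sigma^2)$ as $z\to-\infty$. Therefore $E|U|^p$ is finite if $p<1/\rho^2$ and infinite if $p>1/\rho^2$. The case $p=2$ is the first claim.

(i) We have $\tilde\theta-\theta=\Pn U/\Pn U_1$, where $U_1$ is \eqref{eq:U} with $\psi\equiv1$. The same upper bound applies to $U_1$, so both are integrable. Their augmentation terms have mean zero given $(T,Z)$. Thus $E(U)=0$, and $\Pn U_1\to1/\beta$ almost surely. If $1<p<1/\rho^2$, the Marcinkiewicz--Zygmund strong law gives $n^{1-1/p}\Pn U\to0$ almost surely. If $p>1/\rho^2$, the Borel--Cantelli lemma shows that $n^{-1/p}$ times the $n$th summand is almost surely unbounded, and then so is $n^{1-1/p}\Pn U$. Let $p$ approach $1/\rho^2$ from each side.

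(ii) Let $z_n=\sigma(2\log n)^{1/2}$ and $A_n=\{Z<-z_n,\ Q>2\}$. Define $P_n'$ by tilting the full data law by $1+\one_{A_n}$. This preserves Assumption~\ref{as:valid} and $F$, and it gives $G(1|Z)\ge1/4$. Let $\Phi$ be the standard normal distribution function. Since $S(3|z)\to0$ as $z\to-\infty$,
\[
\theta(P_n')-\theta=\frac{E^*(\psi\one_{A_n})}{1+\pr^*(A_n)}\sim-\frac\theta3\,\Phi(-z_n),
\]
which has exact order $n^{-\sigma^2}(\log n)^{-1/2}$. The total variation distance between the observed laws of one subject is at most
\[
\pr(A_n)\le\beta^{-1}\Phi(-z_n)\Phi(-\rho z_n/\sigma)=o\big[\exp\{-z_n^2/(2\sigma^2)\}\big]=o(1/n).
\]
So the distance between the laws of the two samples tends to zero. The events on which $\hat\theta$ lies within less than half the gap of $\theta$, and of $\theta(P'_n)$, are disjoint. Their probabilities under the respective laws therefore sum to at most $1+o(1)$.
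\end{proof}

\section{Asymptotics}

\subsection{Proofs}

The next lemma is the standard argument for the differentiability of Stieltjes integration (Gill, 1989), taken uniformly in $z$. Norms are supremum norms.

\begin{lemma}\label{lem:cross}
Let $x_n,y_n\in\mathcal B$ be random, with $x_n$ asymptotically tight in $C(K)$, $\|y_n\|=o_p(1)$, and the variation of $y_n$ in $t$ of order $O_p(1)$ uniformly in $z$. Then $\int_u^ty_n\,dx_n=o_p(1)$ uniformly in $(u,t,z)$.
\end{lemma}

\begin{proof}
By integration by parts it suffices to treat $\int_u^tx_n\,dy_n$. Cut $[u,t]$ into $J$ equal cells, and on each cell replace $x_n$ by its value at the left end. The resulting sum is at most $2J\|x_n\|\|y_n\|$ in absolute value. The error is at most the variation of $y_n$ times the modulus of continuity of $x_n$ at $(\tau_2-\tau_1)/J$. Let $n\to\infty$ and then $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aug}]
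\emph{Step 1: a second form of $U$.} Write $r=r_F$ and $R(F)=\mu_F/S(Q)$. We have $dr=(\psi+r)\,d\Lambda$, so integration by parts in \eqref{eq:add} gives
\[
U(F,G)=\frac{\psi(T)+r(\bar T)}{G(\bar T)}-\int_{\bar Q}^{\bar T}\frac{\psi+r}{G}\,d\Lambda .
\]
If $T>\tau_2$ the first term equals $\mu_F/S(\tau_2)$, because $\psi$ is constant after $\tau_2$. Since $d(1/S)=d\Lambda/S$, it follows that
\begin{equation}\label{eq:forward}
U(F,G)=R(F)+I_T(k_{F,G};F).
\end{equation}

\emph{Step 2: the empirical process terms.} Call a fitted function stable if $n^{1/2}$ times its difference from its limit is asymptotically tight in the supremum norm. By Assumption~\ref{as:fit}(i), the functions $\hat F$, $1/\hat S$ and $\hat w=1/\hat G$ are stable. Sums and products of stable functions are stable.

For $y\in\mathcal B$, integration by parts shows that $x\mapsto\int_{\tau_1}^\cdot y\,dx$ is a bounded linear map on $C(K)$. Hence $\hat r=r_{\hat F}$ and $\mu_{\hat F}$ are stable, and so is $R(\hat F)$. Next, with all integrals running from $\tau_1$ to $t$,
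\[
\int\hat r\,d\hat w-\int r^\star dw^\star=\int r^\star d(\hat w-w^\star)+\int(\hat r-r^\star)\,dw^\star+\int(\hat r-r^\star)\,d(\hat w-w^\star).
\]
The first two terms are bounded linear images of the differences. The third is uniformly $o_p(n^{-1/2})$ by Lemma~\ref{lem:cross}. By \eqref{eq:add}, $U(\hat F,\hat G)$ is stable.

If $\xi_n$ is asymptotically tight in the supremum norm, a finite net and the law of large numbers give $(\Pn-P)\xi_n=o_p(1)$. Therefore
\begin{equation}\label{eq:expand}
\Pn U(\hat F,\hat G)=(\Pn-P)U(F^\star,G^\star)+PU(\hat F,\hat G)+o_p(n^{-1/2}),
\end{equation}
and the same expansion holds for $R$.

Each estimating function is linear in $\psi$. So $\hat\theta-\theta$ is its sample mean at the true $\theta$, divided by its sample mean with $\psi\equiv1$. In each case of the theorem this denominator tends to $1/\beta$ in probability. This follows from the uniform convergence just shown, from Lemma~\ref{lem:key}, and from $E\{1/S_0(Q|Z)\}=1/\beta$.

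\emph{Step 3: the drift.} Let $G_0\in\mathcal G$, and put $\hat h=(\hat r-r_{F_0})/\hat G$ and $h^\star=(r_{F^\star}-r_{F_0})/G_0$. Lemma~\ref{lem:key} gives $PU(F_0,\hat G)=0$, and $PI_Q(\hat h;G_0)=0$. Therefore
\[
PU(\hat F,\hat G)=PI_Q(\hat h;\hat G)=-P\int_{\bar Q}^{\bar T}\hat h\,d(\hat\Gamma-\Gamma_0)=-\Pn\Pi_GI_Q(h^\star)+o_p(n^{-1/2}).
\]
The last step uses Lemma~\ref{lem:cross} to replace $\hat h$ by $h^\star$, and then \eqref{eq:fit}. By \eqref{eq:expand}, $\hat\theta_{dr}$ has influence function
\[
\beta\{\psi(T)/G_0(T)+I_Q(r_{F^\star}/G_0)-\Pi_GI_Q(h^\star)\},
\]
which is the function in (i). Taking $\hat F\equiv0$ on the window gives the result for $\hat\theta_{ipw}$.

Now let $F_0\in\mathcal F$. Since $PU(\hat F,G_0)=0$, equation \eqref{eq:forward} gives
\[
PU(\hat F,\hat G)=PI_T(k_{\hat F,\hat G}-k_{\hat F,G_0};\hat F),\qquad PR(\hat F)=-PI_T(k_{\hat F,G_0};\hat F).
\]
By the same argument, these equal $-\Pn\Pi_FI_T(k_{F_0,G^\star}-k_{F_0,G_0})$ and $\Pn\Pi_FI_T(k_{F_0,G_0})$, up to $o_p(n^{-1/2})$. Together with \eqref{eq:forward} and \eqref{eq:expand}, this gives both influence functions in (ii).

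\emph{Step 4: efficiency and orthogonality.} The observed law of $Q$ given $(T,Z)$ depends only on $G$. The observed law of $(T,Z)$ is proportional to $G(t|z)\,\pr^*(dt,dz)$. Since $G(t|z)\ge\delta_2$, it can be varied freely in $\mathcal M_G$, separately from $G$.

The tangent space of $\mathcal M_G$ is therefore the orthogonal sum of three spaces: the mean-zero square integrable functions of $(T,Z)$, the space $\mathcal S_G$, and the scores for the law of $Q$ given $(\bar Q,T,Z)$. The last space is orthogonal to $\varphi_Z$, which is a function of $(\bar Q,T,Z)$. By \eqref{eq:U}, the projection of $\varphi_Z$ on the tangent space is $\varphi_G$, so $\varphi_G$ is efficient.

Finally, $(1-\Pi_G)I_Q(h)$ has mean zero given $(T,Z)$ and is orthogonal to $\mathcal S_G$. Hence it is orthogonal to $\varphi_G$. For $\mathcal M_F$, exchange the roles of $Q$ and $T$ and use \eqref{eq:forward}.
\end{proof}

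\begin{proof}[Proof of Theorem~\ref{thm:union}]
(i) An asymptotically linear estimator is regular along a family of submodels if and only if its influence function is an influence curve for that family (van der Vaart, 1998, Chapter 25). If only one model is correct, the lower bound therefore follows from Theorem~\ref{thm:aug}.

Suppose that both are correct, and let $\phi$ be the influence function of a regular estimator. Regularity in $\mathcal M_G$ makes $\phi-\varphi_Z$ orthogonal to all functions of $(T,Z)$. Regularity in $\mathcal M_F$ makes it orthogonal to all functions of $(Q,Z)$. It is thus orthogonal to the $Z$-additive function $\varphi_Z$, and $E(\phi^2)\ge V(Z)$.

We turn to the tests. Replacing $\hat F$ by $F^\star$ changes $D_F$ by at most $2\|\hat\Lambda-\Lambda^\star\|=O_p(m^{-1/2})$. Each function $I_T(e_{t,z};F^\star)$ is an orthant indicator times a difference of two bounded processes that are monotone in $t$. These functions form a Donsker class, so
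\[
D_F=\beta^{-1}\sup_{t,z}\left|E^*\left\{\one(Z\le z)\int_{\tau_1}^tG_0S_0\,d(\Lambda_0-\Lambda^\star)\right\}\right|+O_p(m^{-1/2}).
\]
Since $G_0S_0>0$ on the window, the supremum vanishes exactly when $F^\star=F_0$ there for almost every $z$, that is, when $\mathcal F$ is correct. The same reasoning applies to $D_G$. Thus, with probability tending to one, a model is rejected if and only if it is wrong.

Since $m/n\to0$, Theorem~\ref{thm:aug} shows that $\hat\theta_{sel}$ is asymptotically linear, with influence function $\varphi_G$, $\varphi_F$ or $\varphi_Z$ in the three cases. Each is an influence curve for the relevant submodels.

(ii) The selection is independent of the three intervals, and $C_{reg}$ is selected only if $D_G>m^{-1/4}$. Conditioning on the first $m$ observations gives the inequality. The case $P\in\mathcal M_F$ is symmetric.
\end{proof}

\subsection{Assumption~\ref{as:fit} for parametric and Cox models}\label{sec:verify}

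We treat $G$; the case of $F$ is symmetric. Part (i) is the usual root-$n$ limit theory for a fitted model around its limit, which does not require the model to be correct. For the Cox model see Andersen and Gill (1982) and Lin and Wei (1989). We interpolate the Breslow estimator linearly between its jumps, which changes it by $O_p(1/n)$ on the window.

For part (ii), consider first a smooth parametric model $d\Gamma=\alpha_\gamma\,dt$, and put $\ell=\partial\log\alpha_\gamma/\partial\gamma$. The conditional score is $I_Q(\ell)$, and
\begin{equation}\label{eq:mle}
\hat\gamma-\gamma=[\var\{I_Q(\ell)\}]^{-1}\Pn I_Q(\ell)+o_p(n^{-1/2}).
\end{equation}
By a Taylor expansion and \eqref{eq:iso}, the left side of \eqref{eq:fit} is $(\hat\gamma-\gamma)'E\{I_Q(h)I_Q(\ell)\}+o_p(n^{-1/2})$. This gives \eqref{eq:fit}.

In the Cox model $d\Gamma(t|z)=e^{\gamma'z}d\Gamma_b(t)$, let $\bar h(t)$ and $\bar z(t)$ be the means of $h(t,Z)$ and $Z$ under the weight $\one(Q\le t<T)e^{\gamma'Z}$, and put $\ell=z-\bar z$. Apply the expansions of Andersen and Gill (1982) in reverse time. The partial likelihood estimator satisfies \eqref{eq:mle}. Their uniform expansion of the Breslow estimator may be integrated against a function of bounded variation, and it turns the left side of \eqref{eq:fit} into
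\[
\Pn I_Q(\bar h)+(\hat\gamma-\gamma)'E\{I_Q(h)I_Q(\ell)\}+o_p(n^{-1/2}).
\]
By \eqref{eq:iso}, $I_Q(\bar h)$ is the projection of $I_Q(h)$ on the scores for the baseline, and the components of $I_Q(\ell)$ span their orthogonal complement in $\mathcal S_G$. So \eqref{eq:fit} holds.

\section{Right censoring}

\begin{proof}[Proof of Proposition~\ref{prop:cens}]
Here $\pi=G-L$ and $L(\tau_1)=0$. Put $x=\theta+\mu G$. The martingale integral in \eqref{eq:cens} has mean zero given $(Q,Z)$, and the full data probability of being at risk at $t$ given $Z$ is $S(t)\pi(t)$. Hence
\[
V^c(Z)/\beta=E^*\left\{\mu^2G(\tau_1)+\int\frac{\mu^2}{S}\,dG+\int\frac{x^2}{\pi}\,d(1/S)\right\}.
\]
Integrate the last term by parts. Since $x-\mu\pi=\theta+\mu L$,
\[
\mu^2\,dG-d(x^2/\pi)=\frac{(\theta+\mu L)^2\,dG-(\theta+\mu G)^2\,dL}{\pi^2}.
\]
We have $x(\tau_2)=S(\tau_2|Z)$ and $E^*(\mu)=0$. So the boundary terms, together with $\mu^2G(\tau_1)$, have mean $\theta/\pi(\tau_2)-\theta^2/G(\tau_1)$. Therefore
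\[
V^c(Z)/\beta=\frac{\theta}{\pi(\tau_2)}-\frac{\theta^2}{G(\tau_1)}+E^*\int\frac{(\theta+\mu L)^2\,dG-(\theta+\mu G)^2\,dL}{S\pi^2}.
\]
The same formula gives $V^c(\emptyset)$ when $\mu=0$ and $S$ is replaced by $E^*\{S(\cdot|Z)\}$. Subtraction proves the identity. Finally, $\theta^2=\{E^*(\theta+c\mu)\}^2\le E^*\{(\theta+c\mu)^2/S\}\,E^*(S)$ by the Cauchy--Schwarz inequality, so $\Delta\ge0$.
\end{proof}

\end{document}
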